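# On the Inapproximability of Multiple-Ratio Hyperbolic 0–1 Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of ratios of affine functions of $n$ binary variables, with positive denominators. Prokopyev, Meneses, Oliveira and Pardalos deduced from Feige's set cover theorem that this problem has no polynomial time $(1-\epsilon)\ln n$-approximation unless $NP\subseteq TIME(n^{O(\log\log n)})$. We give a proof of a few lines that uses only the NP-completeness of 3-SAT. It excludes even the factor $2^n$ unless $P=NP$, with coefficients written in binary. A second short reduction gives the same bound for two ratios, provided that a numerator may take negative values.

**Key words:** hyperbolic 0–1 programming, sum of ratios, inapproximability, satisfiability, NP-hard

## 1. Introduction

In its minimization form, the *multiple-ratio hyperbolic (fractional) 0–1 programming problem* is

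$$\min_{\mathbf x\in\mathbb B^n} f(\mathbf x)=\sum_{j=1}^m\frac{a_{j0}+\sum_{i=1}^n a_{ji}x_i}{b_{j0}+\sum_{i=1}^n b_{ji}x_i},\tag{1}$$

where $\mathbb B^n=\{0,1\}^n$. The coefficients are integers, written in binary unless stated otherwise. Throughout we impose the standard condition

$$b_{j0}+\sum_{i=1}^n b_{ji}x_i>0\quad\text{for all }\mathbf x\in\mathbb B^n,\ j=1,\dots,m.\tag{2}$$

Sums of ratios serve as objectives in facility location [14] and assortment planning [4]. Further applications and solution methods are surveyed in [1].

Our subject is the leading complexity result of Prokopyev, Meneses, Oliveira and Pardalos [12, Theorem 2], a logarithmic lower bound on the approximability of (1). Their reduction inherits its approximation gap from **SET COVER**. A complete proof therefore includes Feige's theorem [6], which in turn relies on the PCP theorem and parallel repetition. We show that none of this is needed, because one reciprocal per clause of a Boolean formula already produces a much larger gap.

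Section 2 reviews the earlier results. The new proof is given in Section 2.1, and problems with a fixed number of ratios are treated in Section 2.2. Section 3 contains closing comments.

## 2. Complexity issues

The following facts about hyperbolic 0–1 programs are known.

(a) Under (2), the single-ratio problem is polynomially solvable. If its denominator may change sign, it is NP-hard even to approximate [8].

(b) Under (2), the multiple-ratio problem is NP-hard to approximate within some constant factor [11]. Solving it exactly is NP-hard for each fixed $m\ge2$ [12].

(c) *Maximizing* a sum of an unbounded number of ratios with nonnegative coefficients is hard to approximate within a polynomial factor [4]. The proof rests on the inapproximability of independent set. A change of sign does not turn it into a result on minimizing a positive function.

We use none of these facts. Our only external ingredient is the NP-completeness of the following two problems [2, 7], of which the main proof needs just the first.

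**3-SAT:** Given clauses $C_1,\dots,C_m$, each a set of at most three literals over $x_1,\dots,x_n$, is there an assignment that makes a literal true in every clause?

**SUBSET SUM:** Given positive integers $s_1,\dots,s_n$ and $K$, is $\sum_i s_ix_i=K$ for some $\mathbf x\in\mathbb B^n$?

### 2.1. Inapproximability of the multiple-ratio problem.

An algorithm *approximates (1) within* $\rho$ if it returns a point $\mathbf x^*\in\mathbb B^n$ with

$$f(\mathbf x^*)\le\rho\cdot\min_{\mathbf x\in\mathbb B^n}f(\mathbf x).$$

We shall invoke this guarantee only on instances where $f$ is strictly positive on $\mathbb B^n$. The result to be proved is the following, where $n$ is the number of variables (denoted by $m$ in the original statement).

**Theorem 1** [12, Theorem 2] *Suppose that, for some $\epsilon>0$, problem (1) under condition (2) can be approximated within $(1-\epsilon)\ln n$ in polynomial time. Then $NP\subseteq TIME(n^{O(\log\log n)})$.*

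We prove a stronger statement. From now on, $R=R(n)$ is any function with positive integer values that is computable in time polynomial in $n$, such as $R=n$ or $R=2^n$.

**Theorem 2** *If problem (1) under condition (2) can be approximated within $R$ in polynomial time, then $P=NP$. This holds even when every numerator is the constant 1.*

**Proof.** Take an instance of **3-SAT** with $n$ variables and $m\ge1$ clauses. The number of literals of $C_j$ that are true at $\mathbf x$ is the affine function

$$\ell_j(\mathbf x)=\sum_{i:\,x_i\in C_j}x_i+\sum_{i:\,\bar x_i\in C_j}(1-x_i).$$

Define

$$f(\mathbf x)=\sum_{j=1}^m\frac{1}{1+mR\,\ell_j(\mathbf x)}.\tag{3}$$

This instance of (1) can be written down in polynomial time. All denominators are at least 1, so (2) holds and all terms are positive.

- If $\mathbf x$ violates a clause, the corresponding term equals 1, so $f(\mathbf x)\ge1$.
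- If $\mathbf x$ satisfies all clauses, then $f(\mathbf x)\le m/(1+mR)<1/R$.

Run the algorithm on (3) and let $\mathbf x^*$ be its output. If the formula is satisfiable, then $f(\mathbf x^*)<R\cdot(1/R)=1$, so $\mathbf x^*$ satisfies it. Hence the formula is satisfiable if and only if $\mathbf x^*$ satisfies it, and **3-SAT** is decided in polynomial time. □

**Proof of Theorem 1.** Since $(1-\epsilon)\ln n\le n$, Theorem 2 with $R=n$ gives $NP=P\subseteq TIME(n^{O(\log\log n)})$. □

The guarantee is needed only for sufficiently large $n$, because formulas with a bounded number of variables can be decided by enumeration. Also, the coefficients in (3) have absolute value at most $3mR+1$. Thus Theorem 1 remains true for coefficients written in unary, and so does Theorem 2 when $R$ is polynomially bounded.

**Example.** For the formula $(x_1\vee x_2)\wedge\bar x_1$ and $R=2$, function (3) is

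$$f(\mathbf x)=\frac1{1+4x_1+4x_2}+\frac1{5-4x_1}.$$

Its value at the satisfying assignment $(0,1)$ is $2/5$. The other three values are $6/5$, $6/5$ and $10/9$, each more than twice the optimum.

**Relation to earlier proofs.** The reduction in [12] expresses the exact indicator of an uncovered element by a sum of ratios, one for each set containing that element. It then adds these indicators, with a large weight, to the size of the cover. Each term of (3) is an approximate version of such an indicator. Since clauses may contain negated variables, it is already NP-hard to decide whether all violations can be avoided. The size term can therefore be dropped, and Feige's theorem with it.

Creating a gap directly from an NP-complete problem by large weights is the classical method of Sahni and Gonzalez [13]. Large multipliers in denominators have also been used before, for instance in [3], for a single ratio whose denominator changes sign, and in [4]. We have not found reduction (3) in the literature.

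### 2.2. Problems with a fixed number of ratios.

Reduction (3) uses one ratio per clause. We now show that two ratios suffice if we allow large coefficients and a numerator that takes negative values.

Part (i) below is Theorem 3 of [12], which is also proved there from **SUBSET SUM**. Our variant replaces the large auxiliary constant of that proof by the inequality $t+1/t\ge2$ for $t>0$. NP-hardness for a linear function plus one ratio is known as well; see [9, Example 3] and the reference given there. Part (ii) follows by shifting and scaling the same function.

**Theorem 3** *Fix $m\ge2$ and consider problem (1) under condition (2), with coefficients of either sign written in binary.*

*(i) The problem is NP-hard, and so is its maximization version.*

*(ii) If it can be approximated within $R$ in polynomial time, even only on instances with $f\ge1$ on $\mathbb B^n$, then $P=NP$.*

**Proof.** We may take $m=2$, since ratios $0/1$ can be appended. Given an instance of **SUBSET SUM**, put

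$$u=u(\mathbf x)=1+\sum_{i=1}^n s_ix_i,\qquad c=K+1.$$

Then $u\ge1$, and $\mathbf x$ is a solution exactly when $u=c$.

(i) The function

$$\frac uc+\frac cu=2+\frac{(u-c)^2}{cu}\tag{4}$$

has minimum 2 if and only if a solution exists. Negating both numerators on the left gives the result for maximization.

(ii) Let $L=R\,(1+\sum_i s_i)$, so that $L/u\ge R$ on $\mathbb B^n$. The instance

$$f(\mathbf x)=\frac{1+L(u-2c)}{1}+\frac{Lc^2}{u}=1+\frac Lu\,(u-c)^2\tag{5}$$

satisfies (2) and can be written down in polynomial time. Its value is 1 at every solution. At every other point it is at least $1+R$, because $u-c$ is a nonzero integer. An approximation within $R$ therefore returns a solution whenever one exists, and checking its output decides **SUBSET SUM**. □

## 3. Concluding Remarks

The inapproximability theorem of [12] follows at full strength from the NP-completeness of **3-SAT** through the single formula (3). The same argument weakens the complexity assumption to $P\ne NP$. It also raises the excluded factor to any polynomial in $n$ for unary coefficients, and to $2^n$ for binary coefficients.

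The restrictions in Theorem 3(ii) matter. For a fixed number of ratios with nonnegative coefficients and positive numerators and denominators, Mittal and Schulz [10] give a fully polynomial time approximation scheme.

## References

[1] J.S. Borrero, C. Gillen, O.A. Prokopyev, Fractional 0–1 programming: applications and algorithms, Journal of Global Optimization, 69, pp. 255–282, 2017.

[2] S.A. Cook, The complexity of theorem-proving procedures, Proc. 3rd ACM Symposium on Theory of Computing, pp. 151–158, 1971.

[3] V.G. Deineko, B. Klinz, G.J. Woeginger, Uniqueness in quadratic and hyperbolic 0–1 programming problems, arXiv:1312.0903, 2013.

[4] A. Désir, V. Goyal, J. Zhang, Capacitated assortment optimization: hardness and approximation, Operations Research, 70(2), pp. 893–904, 2022.

[5] I. Dinur, D. Steurer, Analytical approach to parallel repetition, Proc. 46th ACM Symposium on Theory of Computing, pp. 624–633, 2014. (Obtains the set cover threshold of [6] under $P\ne NP$, again by PCP methods.)

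[6] U. Feige, A threshold of $\ln n$ for approximating set cover, Journal of the ACM, 45(4), pp. 634–652, 1998.

[7] M.R. Garey, D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, W.H. Freeman, San Francisco, 1979.

[8] P. Hansen, M. Poggi de Aragão, C.C. Ribeiro, Hyperbolic 0–1 programming and query optimization in information retrieval, Mathematical Programming, 52, pp. 255–263, 1991.

[9] T. He, S. Liu, M. Tawarmalani, Convexification techniques for fractional programs, arXiv:2310.08424, 2023.

[10] S. Mittal, A.S. Schulz, A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one, Operations Research, 61(2), pp. 386–397, 2013.

[11] O.A. Prokopyev, H.-X. Huang, P.M. Pardalos, On complexity of unconstrained hyperbolic 0–1 programming problems, Operations Research Letters, 33(3), pp. 312–318, 2005.

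[12] O.A. Prokopyev, C.N. Meneses, C.A.S. Oliveira, P.M. Pardalos, On multiple-ratio hyperbolic 0–1 programming problems, Pacific Journal of Optimization, 1(2), pp. 327–345, 2005.

[13] S. Sahni, T. Gonzalez, P-complete approximation problems, Journal of the ACM, 23(3), pp. 555–565, 1976.

[14] M. Tawarmalani, S. Ahmed, N. Sahinidis, Global optimization of 0–1 hyperbolic programs, Journal of Global Optimization, 24, pp. 385–416, 2002.
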